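# A short proof of exact recovery in geometric community detection

Claude

*Autonomous unpublished manuscript*

## Abstract

Two propagation algorithms, one greedy and one block-based, were recently shown to achieve exact recovery in the Geometric Hidden Community Model under the Chernoff–Hellinger condition and a witness-connectivity condition. We give a short, self-contained proof of this theorem, covering both algorithms, every dimension and all admissible block parameters. For the seed, one counting inequality replaces the restricted likelihood estimator, the two discrepancy regimes and the transfer to the posterior. For propagation, the geometry reduces to two observations, about the extreme points of a set and about a path leaving a ball. As a by-product, the greedy algorithm needs no witness-connectivity condition in dimension at least two.

## 1 Introduction

In geometric community detection one observes the positions of the vertices and a random weight on each nearby pair, and must infer hidden vertex labels. The standard algorithms for the Geometric Hidden Community Model (GHCM) of Gaudio et al. (2025) have three phases. They label a small seed by exhaustive search, propagate labels outward, and then correct the remaining errors.

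We revisit the recovery theorem that appears in Hoeneveld et al. (2026) and in a conference submission of the same title (Anonymous, 2026). We follow the definitions and numbering of the latter and call it *the source paper*. The theorem allows each pair of communities to be told apart by its own witness communities, on its own range of distances.

**The issue: the analysis is much longer than the algorithms.** The source paper studies the seed through an auxiliary estimator restricted to balanced labelings. It treats labelings near to and far from the truth separately, and then returns to the maximum a posteriori (MAP) estimator. Its propagation argument builds long chains of blocks and relies on a connectivity statement for which it refers to earlier work.

**Our approach: count broken pairs and look at extreme points.** We first recover the partition of the seed, and only then the names of its parts. On a seed of $M$ vertices, a labeling at distance $j$ from the true partition wrongly splits or merges $\Omega(jM)$ close pairs, which is enough for a single union bound. For connectivity, we show that a trapped component would expose too many bad blocks at its two extreme points.

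The paper makes three contributions.

- **A direct analysis of the seed.** It uses only one of the theorem's three assumptions (Proposition 6).
- **A complete elementary proof.** Connectivity and refinement are proved here as well. The only facts about Poisson processes that we import are standard ones, listed in Appendix A.
- **Recovery without witness connectivity.** For $d\ge2$, the extreme-point argument also answers the first open question of the source paper (Theorem 4). The main proof does not use this result.

**Related work.** The Chernoff–Hellinger divergence is due to Abbe & Sandon (2015). Gaudio et al. (2024) introduced block propagation with boundedly many errors per block and a worst-case analysis of refinement. They also observed that an isolated component must be surrounded by many sparse blocks. Gaudio et al. (2025) and Gaudio & Jin (2026) extended the method to the GHCM under a distinctness condition, which Gaudio & Guan (2025) removed for two communities with distance-independent weights.

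Several of our tools have classical origins. For block models without geometry, counting split and merged pairs appears in Zhang & Zhou (2016), and Hellinger union bounds appear there and in Jog & Loh (2015). Examining the extreme points of a small component is a familiar device for random geometric graphs (Penrose, 2003), as is the use of a defect-free annulus in percolation.

## 2 Model, algorithms and recovery guarantees

Put $L=\log n$. We measure lengths in units of $L^{1/d}$, which removes the rescaling of the kernels. The volume of the unit ball is $\nu_d$, and "whp" means with probability tending to one as $n\to\infty$.

**Definition 1 (GHCM).** The vertex set $V$ is a Poisson process of intensity $\lambda L$ on the $d$-dimensional cubic torus of volume $n/L$. The vertices receive independent labels $\sigma^*(v)\in Z$, where $|Z|=k\ge2$, from a prior $\pi$ with $\pi_{\min}:=\min_a\pi_a>0$. Given these, the weights $X_{uv}$ of unordered pairs are independent with laws $P_{\sigma^*(u)\sigma^*(v)}(\|u-v\|)$. The law $P_{ab}(y)=P_{ba}(y)$ has density $p_{ab}(\cdot\,;y)$ with respect to a fixed measure. For $y>r$, all these laws equal the same point mass.

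The *neighbors* of $u$ form the set $N(u)=\{v\in V\setminus\{u\}:\|u-v\|\le r\}$. A permutation $\omega$ of $Z$ is *permissible* if $\pi_{\omega(a)}=\pi_a$ and $P_{\omega(a)\omega(b)}(y)=P_{ab}(y)$ for all $a,b$ and almost every $y$. An estimator based on $(V,X)$ achieves *exact recovery* if whp it equals $\omega\sigma^*$ for some permissible $\omega$.

For $t\in(0,1)$, let $\phi_t(P,Q)=\int p^tq^{1-t}$. This is at most $1$, with equality only when $P=Q$. We write $\phi=\phi_{1/2}$.

**Definition 2 (Affinity information).** Let $g_{ab}^w(y)=-\log\phi(P_{aw}(y),P_{bw}(y))\ge0$. For a set $S\subseteq V$ carrying labels $\hat\sigma$, put
$$\mathcal I_S(u)=\min_{a\ne b}\sum_{v\in S\cap N(u)}g_{ab}^{\hat\sigma(v)}(\|u-v\|).$$

To *label $u$ from the source $S$* is to give $u$ a label $a$ maximizing
$$\sum_{v\in S\cap N(u)}\log p_{a\hat\sigma(v)}(X_{uv};\|u-v\|).$$
All ties are broken by fixed orderings of labels and locations. The *seed* is $V_{\rm init}=V\cap B_{\rm init}$, where $B_{\rm init}=[-r,r]^d$.

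**Algorithm A (greedy propagation).**

- *Phase I.* Label the seed by a maximizer of the posterior weight
$$Q(\sigma)=\pi(\sigma)\prod_{\{u,v\}\subseteq V_{\rm init}}p_{\sigma(u)\sigma(v)}(X_{uv};\|u-v\|),\qquad \pi(\sigma)=\prod_{u\in V_{\rm init}}\pi_{\sigma(u)}.$$
- *Phase II.* Let $\hat V$ be the current labeled set. Among unlabeled vertices with a neighbor in $\hat V$, choose one maximizing $\mathcal I_{\hat V}$ and label it from $\hat V$. Repeat while possible, then mark the remaining vertices $*$.
- *Phase III.* Relabel every vertex from the set of vertices not marked $*$, using the labels held at the end of Phase II.

**Assumption 1 (Witness connectivity).** There are $\ell\in(0,r]$ and, for each $a\neq b$, a closed interval $I_{ab}\subseteq[0,r]$ of length $\ell$ with the following property. Let $W_{ab}$ be the set of $w$ such that $P_{aw}(y)\ne P_{bw}(y)$ for almost every $y\in I_{ab}$, and put $\pi_{\rm wit}=\min_{a\ne b}\sum_{w\in W_{ab}}\pi_w$. Then $\lambda\nu_d\ell^d\pi_{\rm wit}$ exceeds $1$ if $d\ge2$, and exceeds $2$ if $d=1$.

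**Assumption 2 (Initialization separation).** There are $r_{\rm init}\in(0,r]$ and $\Phi\in(0,1)$ such that $\phi(P_{bc}(y),P_{aa}(y))\le\Phi$ for all $a$, all $b\ne c$ and almost every $y\le r_{\rm init}$.

**Assumption 3 (Bounded log-likelihood ratios).** There is $\rho>0$ such that $|\log(p_{ab}(x;y)/p_{a'b'}(x;y))|<\rho$ for all labels, all $x$ and all $y\le r$.

The Chernoff–Hellinger quantity $\lambda\nu_dr^d\min_{a\ne b}D_+(P_a\|P_b)$ of the source paper is
$$\Lambda=\min_{a\ne b}\ \sup_{0<t<1}\ \lambda\int_{\|x\|\le r}\sum_w\pi_w\Big(1-\phi_t\big(P_{aw}(\|x\|),P_{bw}(\|x\|)\big)\Big)\,dx.\tag{1}$$

The second algorithm tiles the torus by cubes of side $h$, called *blocks*. In the notation of the source paper, $h=\ell\chi^{1/d}$. Its conditions (8)–(10) say that $h<r/2$, that $\sqrt{d+3}\,h<\ell$, and that
$$\begin{cases}\lambda\pi_{\rm wit}(\ell-2h)>1,&d=1,\\[2pt] \lambda\pi_{\rm wit}\big(\nu_d(\ell-\tfrac32\sqrt d\,h)^d-h^d\big)>1\ \text{ and }\ \tfrac32\sqrt d\,h<\ell,&d\ge2.\end{cases}\tag{2}$$
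Under Assumption 1, every sufficiently small $h$ qualifies.

Two distinct blocks are *adjacent* if every point of one is within distance $\ell$ of every point of the other. In particular, blocks sharing a face are adjacent. Let $K$ be the number of blocks adjacent to a given block, counting one side only when $d=1$. Put
$$\kappa=\lambda\pi_{\rm wit}h^dK,\qquad\beta=\frac{\Lambda-1}{4\rho},\qquad K_r=\big\lceil\nu_d(r+\sqrt d\,h)^d/h^d\big\rceil.$$
By comparing volumes, a ball of radius $r$ meets at most $K_r$ blocks. Condition (13) of the source paper is
$$0<\delta<\min\Big\{\frac{(\kappa-1)^2}{8\kappa K},\ \frac{\beta}{K_r}\Big\}.\tag{3}$$

Set $\eta=\delta\pi_{\rm wit}/2$. A block is *occupied* if it has at least $\delta L$ vertices. A fully labeled occupied block is *certified* if, for every $a\ne b$, at least $\eta L$ of its vertices have estimated label in $W_{ab}$.

**Algorithm B (block propagation).** Phases I and III are those of Algorithm A. In Phase II, the occupied blocks inside $B_{\rm init}$ start as *processed*. While some unprocessed occupied block is adjacent to a certified processed block, take the first such block in a fixed order. Label each of its unlabeled vertices from the vertices of the certified processed blocks, and declare it processed. Finally, mark all unlabeled vertices $*$.

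Like the source paper, we assume that the blocks tile the torus exactly. Rounding $h$ down by a factor $1-o(1)$ achieves this. For large $n$, the rounding preserves adjacency and the bound $K_r$, and changes the exponents below by $o(1)$.

**Theorem 3 (Achievability; Theorem 3 of the source paper).** *Suppose that Assumptions 1–3 hold and $\Lambda>1$. Then Algorithm A achieves exact recovery, and so does Algorithm B for every $h$ and $\delta$ as above. With unit-cost evaluations of $\phi$ and of the log-densities, whp both run in polynomial time and Phase II of Algorithm A takes $O(n\log^2n)$ operations.*

**Theorem 4 (Recovery without witness connectivity).** *Suppose that $d\ge2$, Assumptions 2 and 3 hold, and $\Lambda>1$. Then Algorithm A achieves exact recovery.*

## 3 Interpretation and comparison

The only earlier proof of Theorem 3 that we know is that of the source paper and the preprint of the same title. The table shows what replaces each part of it.

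| Step | Source paper | This paper |
|---|---|---|
| Seed | Restricted estimator, two discrepancy regimes, shell counts and posterior transfer (Propositions 13, 16, 17; Lemmas 14, 18) | One count of broken pairs and a union bound for the MAP estimator itself |
| Connectivity | Lemmas 22–23 and Proposition 24, with the case $d\ge2$ referred to earlier work | One shell and two extreme points |
| Information | Chains of blocks reaching across the seed (Lemmas 28–31) | The step at which a path to the origin leaves a ball |
| Errors | Predictable thinning with occupancy bounds (Lemma 25, Proposition 26) | A first moment over sets of $m$ vertices |
| Refinement | Tail bound quoted from Gaudio & Jin (2026) | One application of identity (4) |

The main changes are in the first two rows. The last three rows shorten existing ideas. In particular, finding a witness block in an annulus and bounding errors through weights not yet read both come from the source paper. The union bound over small sets of errors appears in the proof sketch of Hoeneveld et al. (2026).

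## 4 Proof overview

**Initialization (Appendix B).** Each close pair that a labeling wrongly splits or merges contributes a factor $\Phi$ to its Hellinger bound. This rules out all wrong partitions. The finitely many wrong namings are ruled out using disjoint pairs of vertices, which are independent.

**Propagation (Appendix C).** Blocks with many witnesses form a connected graph. A path in this graph from a vertex to the origin has steps of length at most $\ell$, so it cannot skip an informative annulus around that vertex. Each vertex is therefore labeled with information of order $L$, and errors are too rare to accumulate in a block.

**Refinement (Appendix D).** When $\Lambda>1$, every true label wins by a margin large enough to absorb the errors left by Phase II.

## 5 Discussion and open problems

Gaudio & Jin (2026, Theorem 1) show that exact recovery is impossible when $\Lambda<1$. By Theorem 4, Algorithm A therefore attains the threshold for $d\ge2$ under Assumptions 2 and 3 alone. They also show impossibility when $d=1$, $\lambda r<1$ and a nontrivial permissible permutation exists, so dimension one needs some further condition. We do not know whether Assumption 2 or 3 can be dropped from Theorem 4.

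## A Theoretical background

The labeled vertices form a Poisson process, so disjoint regions are independent. We use two identities for a Poisson process $\Pi$ with finite diffuse intensity $\mu$ (Last & Penrose, 2018, Chapters 3–4).

- *Product formula.* For bounded measurable $f\ge0$, we have $\mathbb E\prod_{x\in\Pi}f(x)=\exp(-\int(1-f)\,d\mu)$.
- *Mecke equation.* For measurable $F\ge0$, the sum of $F(x_1,\dots,x_j,\Pi\setminus\{x_1,\dots,x_j\})$ over $j$-tuples of distinct points of $\Pi$ has mean $\int\mathbb EF(x_1,\dots,x_j,\Pi)\,d\mu^j$.

For bounded $f\ge0$, put $\Psi(f)=\lambda\int_{\|x\|\le r}\sum_w\pi_w(1-f(x,w))\,dx$ and $F(u)=\prod_{v\in N(u)}f(v-u,\sigma^*(v))$. The two identities give
$$\mathbb EF(u)=n^{-\Psi(f)}\ \text{ for a fixed point }u,\qquad \mathbb E\sum_{u\in V}F(u)=\lambda n^{1-\Psi(f)}.\tag{4}$$
For $a,b,t>0$, Markov's inequality gives
$$\mathbb P(\mathrm{Poisson}(aL)<bL)\le n^{tb-a(1-e^{-t})}.\tag{5}$$

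**Lemma 5 (Neighbor counts).** *Let $Y\subseteq[0,r]$ be measurable, and let $t,b>0$ satisfy $tb>1+e^t\lambda\,\mathrm{vol}\{x:\|x\|\in Y\}$. Then whp every vertex has fewer than $bL$ neighbors at a distance in $Y$.*

*Proof.* In (4), take $f=e^t$ when $\|x\|\in Y$ and $f=1$ otherwise. Each vertex violating the claim has $F(u)\ge n^{tb}$, so the expected number of such vertices is at most $\lambda n^{1-\Psi(f)-tb}=o(1)$. ∎

## B Exact recovery on the initial set

**Proposition 6.** *Under Assumption 2, whp Phase I returns $\omega\sigma^*$ on the seed for some permissible $\omega$.*

Let $M=|V_{\rm init}|$. Divide $B_{\rm init}$ into a fixed number of congruent cubes, called *cells*. Take them so small that any two points in the same cell, or in cells sharing a face, are within distance $r_{\rm init}$.

Say that a labeling $\sigma$ *breaks* a pair $\{u,v\}$ if $\|u-v\|\le r_{\rm init}$ and exactly one of the equalities $\sigma(u)=\sigma(v)$ and $\sigma^*(u)=\sigma^*(v)$ holds. Write $d_H$ for the Hamming distance on the seed.

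**Lemma 7 (Broken pairs).** *Let $\alpha\in(0,1)$, and suppose that every cell contains at least $k\alpha M$ vertices of every community. Then for every labeling $\sigma$ there is a permutation $\omega$ of $Z$ such that $\sigma$ breaks at least $\alpha^2M\,d_H(\sigma,\omega\sigma^*)$ pairs.*

*Proof.* For a cell $C$, let $\omega_C(a)$ be a most frequent value of $\sigma$ among the vertices of community $a$ in $C$. Let $A_{C,a}$ be the set of those vertices that take this value. Then $|A_{C,a}|\ge\alpha M$.

If $\omega_C(a)=\omega_C(b)$ for some $a\ne b$, all pairs between $A_{C,a}$ and $A_{C,b}$ are broken. If $\omega_C(a)\ne\omega_{C'}(a)$ for two cells sharing a face, all pairs between $A_{C,a}$ and $A_{C',a}$ are broken. Either case gives $\alpha^2M^2$ broken pairs, and then any $\omega$ will do.

Otherwise, all the maps $\omega_C$ equal a single permutation $\omega$. A vertex $u\in C$ with $\sigma(u)\ne\omega\sigma^*(u)$ then forms a broken pair with every vertex of $A_{C,\sigma^*(u)}$. No pair is counted twice, because $\sigma=\omega\sigma^*$ on the sets $A_{C,a}$. ∎

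*Proof of Proposition 6.* Since $M\to\infty$ in probability, we may condition on $M$ and let it tend to infinity. The seed then consists of independent uniform points $u_1,\dots,u_M$ with independent labels. Markov's inequality applied to $\sqrt{Q(\sigma)/Q(\sigma^*)}$ gives
$$\mathbb P\big(Q(\sigma)\ge Q(\sigma^*)\mid V,\sigma^*\big)\le\sqrt{\frac{\pi(\sigma)}{\pi(\sigma^*)}}\prod_{\{u,v\}\subseteq V_{\rm init}}\phi\big(P_{\sigma(u)\sigma(v)},P_{\sigma^*(u)\sigma^*(v)}\big),\tag{6}$$
where the kernels are evaluated at $\|u-v\|$. For a permutation $\omega$, put $\zeta_\omega=\sum_a\sqrt{\pi_a\pi_{\omega(a)}}$. By Cauchy–Schwarz, $\zeta_\omega\le1$, with equality only if $\omega$ preserves $\pi$.

*Wrong partitions.* By the law of large numbers, the hypothesis of Lemma 7 holds whp for some fixed $\alpha$. On this event, take any $\sigma$ that is not obtained from $\sigma^*$ by permuting $Z$. Let $\omega$ be given by the lemma, and put $j=d_H(\sigma,\omega\sigma^*)\ge1$. By Assumption 2, almost surely each broken pair contributes a factor at most $\Phi$. So the right side of (6) is at most
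$$\sqrt{\pi(\omega\sigma^*)/\pi(\sigma^*)}\ \big(\Phi^{\alpha^2M}/\pi_{\min}\big)^j.$$
At most $(kM)^j$ labelings correspond to a given $(\omega,j)$, and the square root has mean $\zeta_\omega^M\le1$. Hence the probability that some such $\sigma$ maximizes $Q$ is at most
$$o(1)+k!\sum_{j\ge1}\big(kM\Phi^{\alpha^2M}/\pi_{\min}\big)^j=o(1).$$

*Wrong names.* Now let $\sigma=\omega\sigma^*$ with $\omega$ not permissible. In the product in (6), keep only the pairs $\{u_1,u_2\},\{u_3,u_4\},\dots$. The expectation then factorizes. An unpaired vertex contributes $\zeta_\omega\le1$, and each pair contributes
$$\theta=\sum_{a,b}\sqrt{\pi_a\pi_{\omega(a)}\pi_b\pi_{\omega(b)}}\ \mathbb E\,\phi\big(P_{\omega(a)\omega(b)}(D),P_{ab}(D)\big)\le\zeta_\omega^2,\qquad D=\|u_1-u_2\|.$$
The distance $D$ has positive density on $(0,r)$, so $\theta=1$ would make $\omega$ permissible. Thus $\mathbb P(Q(\omega\sigma^*)\ge Q(\sigma^*))\le\theta^{\lfloor M/2\rfloor}\to0$. There are finitely many $\omega$, which completes the proof. ∎

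## C Propagation proof

### C.1 Block structure

In this subsection the hypotheses of Theorem 3 are in force. To analyze Algorithm A, fix any admissible $h$ and $\delta$. Call a block *good* if, for every $a\ne b$, it has at least $\delta L$ vertices with true label in $W_{ab}$. Call it *bad* otherwise.

We index blocks by the points of a discrete torus with sup-distance $|\cdot|$. For large $n$, we identify each cube of bounded radius with a cube in $\mathbb Z^d$. For positive integers $j,q$, define the *shell*
$$\Sigma_j(x,q)=\{z:jq<|z-x|\le(j+1)q\}.$$
When $d\ge2$, a shell is connected through shared faces. Indeed, any two non-opposite facets of a sup-norm sphere meet, and consecutive spheres touch.

**Lemma 8 (Good blocks).** *Whp all blocks inside $B_{\rm init}$ are good, every block is adjacent to a good block, and the good blocks form a connected graph.*

*Proof.* We first check that $\kappa>1$. If $d=1$, then $K=\lfloor\ell/h\rfloor-1$, so $Kh>\ell-2h$. If $d\ge2$, a block and the $K$ blocks adjacent to it cover the ball of radius $\ell-\frac32\sqrt d\,h$ about its center. In both cases (2) gives $\kappa>1$.

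Each witness count in a block is Poisson with mean at least $\kappa L/K$. Apply (5) with $e^t=2\kappa/(\kappa-1)$. Then $\kappa(1-e^{-t})=(\kappa+1)/2$, and (3) gives $t\delta K\le e^t\delta K\le(\kappa-1)/4$. Hence
$$\mathbb P(\text{a given block is bad})\le k^2n^{-(\kappa+3)/(4K)}.$$
This proves the first claim, since $B_{\rm init}$ contains boundedly many blocks.

Let $q$ be the largest sup-distance between adjacent blocks. There are $O(n)$ sets of $K$ blocks that fit in a cube of radius $(K+3)q$. Each such set is entirely bad with probability $O(n^{-(\kappa+3)/4})=o(1/n)$. So whp
$$\text{every cube of radius }(K+3)q\text{ contains fewer than }K\text{ bad blocks.}\tag{7}$$

The rest is deterministic. By (7), every block is adjacent to a good block. If $d=1$, successive good blocks are at most $K$ apart, so they are adjacent and we are done.

Let $d\ge2$. It suffices to connect good blocks $x,y$ with $|x-y|\le3q$. Indeed, any two good blocks are joined by a path through shared faces, and each intermediate block can be replaced by an adjacent good block.

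By (7), one of the $K$ disjoint shells $\Sigma_j(x,q)$, $3\le j\le K+2$, is entirely good. This shell is connected, so it is enough to show that the components of $x$ and $y$ both meet it. Suppose one of them does not. Steps have length at most $q$, so that component lies in $\{z:|z-x|\le jq\}$.

Let $z^-$ and $z^+$ be its lexicographically first and last blocks. By symmetry, $K/2$ of the blocks adjacent to $z^-$ precede $z^-$, and $K/2$ of those adjacent to $z^+$ follow $z^+$. These $K$ distinct blocks are adjacent to the component but lie outside it, so they are all bad. This contradicts (7). ∎

Let $O$ be the block containing the origin. It lies inside $B_{\rm init}$.

**Lemma 9 (Leaving a ball).** *There is $c>0$ such that whp the following holds for every partial labeling. Let $\mathcal C$ be a connected family of certified blocks containing $O$, and let $S$ be its set of vertices. If an unlabeled vertex $u\notin B_{\rm init}$ lies in a block adjacent to a member of $\mathcal C$, then $\mathcal I_S(u)\ge cL$.*

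*Proof.* Call a distance $y$ *weak* if $y\in I_{ab}$ and $g_{ab}^w(y)<\gamma$ for some $a\ne b$ and some $w\in W_{ab}$. As $\gamma\downarrow0$, the set of weak distances decreases to a null set. By Lemma 5 with $t=6/\eta$, we can therefore fix $\gamma>0$ so that whp every vertex has fewer than $\eta L/2$ neighbors at a weak distance.

Fix $a\ne b$, write $I_{ab}=[s-\ell,s]$, and consider the closed ball of radius $s$ about $u$. It contains some member of $\mathcal C$, because $s\ge\ell$. It does not contain $O$, because $\|u\|>r\ge s$. So there are adjacent blocks $B,B'\in\mathcal C$ such that the ball contains $B$ but not $B'$.

Every point of $B$ is in the ball and within distance $\ell$ of a point outside it. Its distance from $u$ thus lies in $I_{ab}$. Since $B$ is certified, at least $\eta L/2$ of its vertices have estimated label in $W_{ab}$ and are not at a weak distance from $u$. Each of them contributes at least $\gamma$ to the sum for $(a,b)$. Take $c=\gamma\eta/2$. ∎

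### C.2 Almost exact recovery in Phase II

Let $\mathcal E$ be the event that Phase I returns $\sigma^*$ itself on the seed. We view both algorithms as labeling one vertex at a time. In Algorithm B, the vertices of a block are taken in a fixed order and share one source. An *error* is a vertex given a label in $Z$ other than its true label. Given an integer $m$, we *halt* Phase II as soon as some block contains $m$ errors. This is only a device for the analysis.

**Lemma 10 (Errors do not accumulate).** *Under Assumption 3, fix any block side $h>0$, any $c>0$ and an integer $m>1/c$. The probability that $\mathcal E$ holds, every step up to the halt has information at least $cL$ from its source, and the run halts, is $o(1)$.*

*Proof.* Condition on $(V,\sigma^*)$ and on the weights read before a given step. These determine the next vertex $u$ and its source $S$. The weights from $u$ to $S$ have not been read, so they are still independent with their original laws.

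Let $a=\sigma^*(u)$ and $b\ne a$. Apply Markov's inequality to the square root of the likelihood ratio. The probability that $b$ scores at least as high as $a$ is at most
$$\prod_{v\in S\cap N(u)}\int\sqrt{\frac{p_{b\hat\sigma(v)}}{p_{a\hat\sigma(v)}}}\;p_{a\sigma^*(v)}\ \le\ e^{\rho mK_r-\mathcal I_S(u)}.$$
Here we used $p_{a\sigma^*(v)}\le e^\rho p_{a\hat\sigma(v)}$ at the errors in $N(u)$, of which there are at most $mK_r$. So the conditional probability that the step has information at least $cL$ and makes an error is at most $p_n=ke^{\rho mK_r}n^{-c}$.

For any $m$ given vertices, condition successively on the past at the steps where one of them is selected. The probability that all $m$ suffer such an error is at most $p_n^m$. The expected number of sets of $m$ vertices in one block is $(\lambda h^dL)^m/m!$, and there are $O(n)$ blocks. The probability in the lemma is therefore $O(nL^mp_n^m)=o(1)$. ∎

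**Proposition 11.** *Under the hypotheses of Theorem 3, for either algorithm, the probability that $\mathcal E$ holds and some vertex has more than $\beta L$ neighbors $v$ with $\hat\sigma(v)\ne\sigma^*(v)$ after Phase II is $o(1)$.*

*Proof.* Work on $\mathcal E$ and on the events of Lemmas 8 and 9. Take $c$ from Lemma 9, fix $m>1/c$, and let $n$ be so large that $\delta L-m\ge\eta L$. Until the run halts, every fully labeled good block is then certified. We check that every step has information at least $cL$.

*Algorithm B.* The certified processed blocks initially form a box containing $O$, and each later one is adjacent to an earlier one. So Lemma 9 applies at every step.

*Algorithm A.* Suppose some vertex is unlabeled. Let $\mathcal C$ be the component of $O$ among the fully labeled good blocks. If $\mathcal C$ contains all good blocks, then every block is adjacent to it. If not, some good block outside $\mathcal C$ is adjacent to it, and that block cannot be fully labeled. In both cases Lemma 9 gives an unlabeled vertex with information at least $cL$. So the algorithm continues, and the vertex it selects has at least as much information.

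By Lemma 10, we may now assume that the run never halts. Then Algorithm A labels every vertex. By Lemma 8, Algorithm B processes and certifies all good blocks, and hence processes all occupied blocks. Thus each block is either fully labeled with fewer than $m\le\delta L$ errors, or has fewer than $\delta L$ vertices. Every neighborhood therefore contains at most $K_r\delta L<\beta L$ vertices that are errors or are marked $*$. ∎

## D Refinement

**Lemma 12.** *Suppose that Assumption 3 holds and $\Lambda>1$. Whp the following holds simultaneously for all $u\in V$ and all $\hat\sigma:V\to Z\cup\{*\}$. If $\hat\sigma$ differs from $\sigma^*$ on at most $\beta L$ neighbors of $u$, then Phase III gives $u$ the label $\sigma^*(u)$.*

*Proof.* Fix $a\ne b$. For a vertex $u$ of community $a$, define the margin
$$R(u)=\sum_{v\in N(u)}\log\frac{p_{a\sigma^*(v)}(X_{uv};\|u-v\|)}{p_{b\sigma^*(v)}(X_{uv};\|u-v\|)}.$$
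For $t\in(0,1)$, Markov's inequality applied to $e^{-(1-t)R(u)}$ gives
$$\mathbb P\big(R(u)\le2\rho\beta L\mid V,\sigma^*\big)\le n^{2\rho\beta}\prod_{v\in N(u)}\phi_t\big(P_{a\sigma^*(v)},P_{b\sigma^*(v)}\big).$$
Sum over $u$ using (4), and optimize over $t$ using (1). The expected number of vertices with such a small margin is at most
$$\lambda n^{1+2\rho\beta-\Lambda}=\lambda n^{-(\Lambda-1)/2}=o(1).$$
So whp all margins exceed $2\rho\beta L$. Changing or erasing one neighbor's label changes a margin by at most $2\rho$. All margins at $u$ therefore remain positive under $\hat\sigma$. ∎

*Proof of Theorem 3.* By Proposition 11 and Lemma 12, the probability that Phase I returns $\sigma^*$ on the seed but the final output is not $\sigma^*$ is $o(1)$. For permissible $\omega$, the triple $(V,\omega\sigma^*,X)$ has the same law as $(V,\sigma^*,X)$. The algorithms see only $(V,X)$, so the same bound holds with $\omega\sigma^*$ in place of $\sigma^*$. Summing over $\omega$ and applying Proposition 6 proves exact recovery.

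It remains to bound the running time. Whp $|V|=O(n)$ and $M=O(L)$. By Lemma 5 with $Y=[0,r]$, whp every vertex has $O(L)$ neighbors. Phase I examines $k^M=n^{O(1)}$ labelings, and the other phases of both algorithms are polynomial in $n$.

For Algorithm A, list the $O(nL)$ neighboring pairs by bucketing the vertices into cubes of side about $r$. Store the $\binom k2$ sums of Definition 2 at each frontier vertex, and keep these vertices in a heap keyed by the minimum. Each neighboring pair causes $O(1)$ evaluations and at most one heap update, and each vertex is extracted once. Heap operations cost $O(\log n)$, so Phase II takes $O(n\log^2n)$ operations. ∎

## E Recovery without witness connectivity

This appendix is not needed for Theorem 3. Assume the hypotheses of Theorem 4, and write $\mathcal I^*$ for the affinity information computed with the true labels.

**Lemma 13.** *There is $c>0$ such that whp, for every set $A$ with $V_{\rm init}\subseteq A\subsetneq V$, some $u\in V\setminus A$ satisfies $\mathcal I_A^*(u)\ge cL$.*

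*Proof.* Use blocks of a side $h$ with $\sqrt{d+3}\,h\le r_{\rm init}$. Put $\xi=\lambda\pi_{\min}h^d/2$, and call a block *rich* if it has at least $\xi L$ vertices of every community. By (5), a block fails to be rich with probability at most $kn^{-\varepsilon}$ for some $\varepsilon>0$.

Fix integers $J>1/\varepsilon$ and $q>\max\{J,r/h\}$. As in the proof of (7), whp every cube of radius $(J+1)q$ contains fewer than $J$ blocks that are not rich. Also, whp all blocks within sup-distance $J$ of the origin block $O$ are rich. Fix $c>0$ with $c\le\xi\log(1/\Phi)$ and $4c<\Lambda-1$.

*Half-neighborhoods.* Let $H^\pm(u)=\{v\in N(u):\pm(v-u)_1>0\}$. By Cauchy–Schwarz, $\phi^2\le\phi_t\phi_{1-t}\le\phi_t$ for every $t$. For each $a\neq b$, apply (4) with $f=\phi(P_{aw},P_{bw})^2$ on a half-ball and $f=1$ elsewhere. Then $\Psi(f)\ge\Lambda/2$, so for a fixed point $u$, Markov's inequality gives
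$$\mathbb P\big(\mathcal I^*_{H^\pm(u)}(u)<cL\big)\le k^2n^{2c-\Lambda/2}.$$

Call a pair of vertices $u^-,u^+$, possibly equal, an *obstruction* if three conditions hold: both lie in one cube of radius $(J+1)q$ blocks; $(u^+-u^-)_1\ge0$; and $\mathcal I^*_{H^\pm(u^\pm)}(u^\pm)<cL$ for both signs. The two half-balls are disjoint and contain neither vertex. By independence and the Mecke equation with $j=1,2$, the expected number of obstructions is $O(nL\cdot n^{4c-\Lambda})=o(1)$. We may assume that there are none.

*Filling the torus.* Suppose that $A\supseteq V_{\rm init}$ and that $\mathcal I^*_A(u)<cL$ for all $u\in V\setminus A$. We show that $A=V$. Call a block *full* if all its vertices lie in $A$.

A block sharing a face with a rich full block is itself full. Indeed, let $u$ be one of its vertices and let $a\ne b$. By Assumption 2, the vertices of community $a$ in the rich block contribute at least $\xi L\log(1/\Phi)\ge cL$ to the sum for $(a,b)$ at $u$. Since $O$ is full, it follows that the cube of radius $J$ about $O$ is full.

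Now suppose that the cube of radius $J$ about a block $x$ is full. One of the $J$ disjoint segments
$$\{x+ie_2+se_1:0\le s\le(J+1)q\},\qquad1\le i\le J,$$
is entirely rich. It starts at a full block, so it is full. Likewise, one of the shells $\Sigma_j(x,q)$, $1\le j\le J$, is entirely rich. It meets that segment, so it is full too.

If this shell enclosed vertices outside $A$, let $u^-$ and $u^+$ be those with smallest and largest first coordinate. The shell has thickness greater than $r$, so $H^\pm(u^\pm)\subseteq A$. The pair would then be an obstruction. Hence every enclosed block is full, including the cube of radius $J+1$ about $x$. Moving $x$ one step at a time shows that every block is full. ∎

*Proof of Theorem 4.* Take the blocks and the constant $c$ of Lemma 13, and halt the run as in Appendix C.2 with $m>2/c$. Assumption 3 gives $0\le g_{ab}^w\le\rho/2$. Before the halt, estimated and true labels therefore give information differing by at most $\rho mK_r/2$.

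By Lemma 13, whp Algorithm A continues with information at least $cL/2$ until it halts or labels every vertex. By Lemma 10, the probability that $\mathcal E$ holds and the run halts is $o(1)$. Otherwise, on $\mathcal E$, every neighborhood ends with at most $mK_r\le\beta L$ errors. Proposition 6 and Lemma 12 do not use Assumption 1, so the first paragraph of the proof of Theorem 3 completes the argument. ∎
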